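# The price of not knowing the invariant node: treatment effects from randomly mean-shifted environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Data from several environments can identify an average treatment effect despite bad controls, if the mechanism of the treatment or that of the outcome is invariant. Doubly robust identification (De Bartolomeis et al., 2025) dispenses with knowing which. We show that this one missing bit can cost exponentially many samples.

Our example is a conditionally Gaussian model with $d$ covariates and $n$ samples per environment. A reference environment is accompanied by $m$ others, whose covariate means are drawn from a Gaussian with the within-environment covariance. Suppose first that the within-environment parameters and the treatment prevalences are given. If the invariant node is known, the minimax error is of order $m^{-1/2}\min\{1,2^{d/m}/\sqrt n\}$. If it is unknown, the error is at least $1/4$ when $m\le c\sqrt d$ and $n\le c\,4^{d/m}$. It returns to the known-node rate when $m\ge C\sqrt d$ or $n\ge C\,4^{d/m}$.

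The separation persists when only samples are available. With sufficiently large polynomial $n$, a fixed small error takes $O(1)$ environments under either invariance, but $\Theta(\sqrt d)$ under their union.

## 1 Introduction

Observational studies often record many covariates whose timing relative to the treatment is unclear. Omitting a confounder biases the estimated average treatment effect (ATE), and so can adjusting for a consequence of the treatment or the outcome, a *bad control*. Repeating a study in several environments helps to tell the two apart, because a causal mechanism may stay fixed while other associations change.

Shi et al. [17] use this idea when the outcome mechanism is invariant. De Bartolomeis et al. [2] require only that one of the treatment $T$ and the outcome $Y$ be an *invariant node*. Their method, RAMEN, searches over both nodes and all covariate subsets. They point out that their heterogeneity condition can hold with just two environments. Their guarantee concerns population distributions, where the second search appears to be free.

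In this work, we ask whether that guarantee can be strengthened to finite samples: can a doubly robust estimator do about as well as one that is told the invariant node? We give a model in which it cannot, and we determine the extra data needed. The model has Gaussian covariates and outcome within each treatment arm, and random mean shifts scaled to the within-environment covariance. Two environments identify the ATE almost surely. Our contributions in this model are as follows.

- **A separation between single and double robustness.** For a fixed small error, a constant number of environments and polynomially many samples suffice under either invariance. Under their union, the same environments require exponentially many samples. With sufficiently large polynomial sample sizes, $\Theta(\sqrt d)$ environments are necessary and sufficient (Corollary 1).

- **Matching upper and lower bounds.** When the within-environment parameters and treatment prevalences are given, we find the known-node minimax rate up to absolute constants, for all $d\ge2$ and $m,n\ge1$ (Theorem 1). We also locate, up to constant factors in $m$ and $n$, the region where double robustness fails (Theorem 2).

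## 2 Related work

Invariance was developed as a tool for causal discovery by Peters et al. [13] and for prediction by Arjovsky et al. [1]. Much of the theory counts the environments needed at the population level, with both negative [15] and positive [10] results. Finite-sample recovery guarantees usually assume a margin between invariant and non-invariant sets [5, 12]. We assume no margin and draw the environments at random.

Existing lower bounds concern a designated target variable. Goddard et al. [6] bound the error of recovering its parents through an analogy with Gaussian channels. Gu et al. [7] prove computational hardness. Zhou et al. [18] give conditional hardness results and local minimax rates for an invariant subspace, and Kostin et al. [9] study domain adaptation. We know of no earlier bound on the cost of not knowing which node is invariant.

Several ingredients come from high-dimensional regression. The scale $n=4^{d/m}$ is the capacity count $\frac m2\log_2 n=d$, familiar from support recovery. Our Lemma 2 adapts the conditional second moment method of Reeves et al. [14] from sparse vectors to dense sign vectors. The scale $m=\sqrt d$ is the dense detection boundary [8], and our test for the invariant node is a version of Dicker's residual variance estimator [3]. Our contributions are the resulting separation for treatment effects and the exact rate. The latter uses a bound for linear functionals over finite classes (Lemma 1) that we have not seen elsewhere.

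## 3 Problem setting

We observe $n$ independent copies of $(X,T,Y)\in\mathbb R^d\times\{0,1\}\times\mathbb R$ from each of the distributions $\mathbb P^0,\dots,\mathbb P^m$. Throughout, $d\ge2$ and $m,n\ge1$. We write $|\cdot|$ for the Euclidean norm, and $c,C$ for positive absolute constants that may change between occurrences.

**Assumption 1 (Location model).** In environment $e$,
$$\operatorname{logit}\mathbb P^e(T=1)=\ell^e,\qquad (X,Y)\mid T\sim\mathcal N\big((\mu^e,\nu^e)+(T-\tfrac12)\delta,\ \Sigma\big).$$
The parameters $\Sigma\succ0$ and $\delta=(\delta_X,\delta_Y)$ do not depend on $e$. They satisfy $\delta_X^\top\Sigma_{XX}^{-1}\delta_X\le9$ and $\Sigma_{YY}\le9$. The reference environment has $(\ell^0,\mu^0,\nu^0)=0$.

This is the model of Olkin and Tate [11]. In each environment, logistic and linear regression are correctly specified for every covariate subset. For $S\subseteq[d]$, define
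$$\beta_S=\Sigma_{SS}^{-1}\delta_S,\qquad \gamma_S=\Sigma_{SS}^{-1}\Sigma_{SY},\qquad \theta_S=\delta_Y-\gamma_S^\top\delta_X=\delta_Y-\Sigma_{YX}\beta_S,$$
where $\beta_S$ and $\gamma_S$ are padded with zeros. Bayes' rule and Gaussian conditioning give
$$\operatorname{logit}\mathbb P^e(T=1\mid X_S)=(\ell^e-\beta_S^\top\mu^e)+\beta_S^\top X,\tag{1}$$
$$\mathbb E^e[Y\mid T,X_S]=(\nu^e-\gamma_S^\top\mu^e)+\gamma_S^\top X+\theta_S(T-\tfrac12).\tag{2}$$
An unknown set $S^\star$ contains the pre-treatment covariates, and the remaining covariates come after $T$ and $Y$. The target is $\theta=\theta_{S^\star}$.

**Assumption 2 (Random shifts).** Independently for $e=1,\dots,m$,
$$\mu^e\sim\mathcal N(0,\Sigma_{XX}),\qquad \ell^e=h_T^\top\mu^e+s_T\eta_T^e,\qquad \nu^e=h_Y^\top\mu^e+s_Y\eta_Y^e,$$
where $\eta_T^e,\eta_Y^e$ are standard Gaussians, independent of each other and of $\mu^e$. One of the following holds.

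- (a) *$T$ is invariant:* $(h_T,s_T)=(\beta_{S^\star},0)$, while $s_Y=1$ and $h_Y^\top\Sigma_{XX}h_Y\le9$.
- (b) *$Y$ is invariant:* $(h_Y,s_Y)=(\gamma_{S^\star},0)$, while $s_T=1$ and $h_T^\top\Sigma_{XX}h_T\le9$.

We denote the two parameter classes by $\mathcal M_T$ and $\mathcal M_Y$. The shift of the non-invariant mechanism may be correlated with the covariate shift, as it is in the IHDP experiment of [2].

### 3.1 Treatment effect identification

**Proposition 1.** *Under Assumptions 1 and 2, the environments arise from one structural causal model with independent noises, by changing only the noise locations. Its ATE is $\theta$. Almost surely, it satisfies the no-mediator, invariant-node, identification and positivity conditions of [2], and every set $S$ with zero RAMEN loss has $\theta_S=\theta$.*

This holds already for $m=1$. The only departure from the setting of [2] is that $Y$ has Gaussian noise, as in their simulations, and so is unbounded.

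### 3.2 Minimax error

For a class $\mathcal M$, let
$$R(\mathcal M)=\inf\Big\{r:\ \text{some estimator satisfies }\sup_{\mathcal M}\mathbb P(|\hat\theta-\theta|>r)\le0.1\Big\}.$$
The probability is over the shifts, the samples and any randomization of the estimator.

We define $R^\circ(\mathcal M)$ in the same way for *informed* estimators, which are also given $\Sigma$, $\delta$ and $\ell^1,\dots,\ell^m$. An informed estimator knows every $\theta_S$ exactly, so its error is due entirely to the unknown causal structure. Since $R\ge R^\circ$, our lower bounds apply to all estimators, including RAMEN, and to every larger model.

## 4 Main results

### 4.1 Known invariant node

Define
$$\rho=\frac1{\sqrt m}\min\Big\{1,\frac{2^{d/m}}{\sqrt n}\Big\}.$$

**Theorem 1 (Single robustness).** *Under Assumptions 1 and 2, for each $V\in\{T,Y\}$, the informed minimax error satisfies*
$$c\rho\le R^\circ(\mathcal M_V)\le C\rho.$$

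The error is thus $O(m^{-1/2})$ in every dimension. More samples per environment improve the rate only after $n$ passes $4^{d/m}$.

For the upper bound, we treat each environment as one observation in a linear regression. The coefficient vector is one of $2^d$ candidates, and the ATE is an affine function of it. The usual union bound over candidates gives error $2^{d/m}/\sqrt n$. The following lemma gains the remaining factor $\sqrt m$.

**Lemma 1 (Linear functionals over finite classes).** *Let $(w_k,\tau_k)_{k\le N}$ be a known list with $w_k\in\mathbb R^d$ and $0\le\tau_k\le\tau$, where $\tau>0$. For an unknown $k$, we observe $m$ independent pairs with $x_i\sim\mathcal N(0,I)$ and $y_i\mid x_i\sim\mathcal N(\langle w_k,x_i\rangle,\tau_k^2)$. For each $v\in\mathbb R^d$, there is an estimator of $\langle v,w_k\rangle$ whose error is at most*
$$C|v|\,\tau N^{1/m}/\sqrt m$$
*with probability at least $0.95$, for every $k$.*

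The lemma imposes no condition on the geometry of the list.

### 4.2 Unknown invariant node

**Theorem 2 (Double robustness).** *Under Assumptions 1 and 2, the informed minimax error satisfies the following.*

*(a) If $m\le c\sqrt d$ and $n\le c\,4^{d/m}$, then $R^\circ(\mathcal M_T\cup\mathcal M_Y)\ge1/4$.*

*(b) If $m\ge C\sqrt d$ or $n\ge C\,4^{d/m}$, then $c\rho\le R^\circ(\mathcal M_T\cup\mathcal M_Y)\le C\rho$.*

In regime (a), one can compute two estimates, one of which is within $C/\sqrt m$ of the ATE. The data do not reveal which one. The reason is that an invariant node responds to the shifts of an unknown subset of many weak covariates. Summed over that subset, the response looks like a direct shift of the node's own mechanism. The next lemma makes this precise.

**Lemma 2 (Masking).** *Let $A\in\mathbb R^{m\times k}$ have independent standard Gaussian entries, let $z$ be independent and uniform on $\{\pm1\}^k$, and let $0<\tau\le1$. Under $P$, let $y\mid A,z\sim\mathcal N(Az/\sqrt k,\tau^2I)$. Under $Q$, let $y\sim\mathcal N(0,(1+\tau^2)I)$ independently of $A$. If $m\le c\sqrt k$ and $\tau^{-2}\le c\,4^{k/m}$, then the two laws of $(A,y)$ are within total variation distance $0.1$.*

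### 4.3 Estimation from samples alone

The separation does not depend on the side information in $R^\circ$. Consider the statistics
$$\hat\theta_T=\delta_Y-\frac1m\sum_e\ell^e\,\Sigma_{YX}\Sigma_{XX}^{-1}\mu^e,\qquad \hat\theta_Y=\delta_Y-\frac1m\sum_e\nu^e\,\delta_X^\top\Sigma_{XX}^{-1}\mu^e,\tag{3}$$
$$D=\frac1m\sum_e(\ell^e)^2-\frac{\sum_{e\ne e'}\ell^e\ell^{e'}(\mu^e)^\top\Sigma_{XX}^{-1}\mu^{e'}}{m(m-1)},\qquad G=\min_S\Big(\frac1m\sum_e(\ell^e-\beta_S^\top\mu^e)^2\Big)^{1/2},\tag{4}$$
with sums over the shifted environments. The statistic $\hat\theta_V$ is unbiased when $V$ is invariant. A small value of $D$ (for $m\ge2$) or of $G$ indicates that $T$ is invariant. We replace all inputs by their sample estimates.

**Theorem 3 (Samples only).** *Under Assumptions 1 and 2, let $m\le d$ and $n\ge d^C$. Then $R(\mathcal M_T)$ and $R(\mathcal M_Y)$ are at most $C/\sqrt m$. The same bound holds for $R(\mathcal M_T\cup\mathcal M_Y)$ if $m\ge C\sqrt d$ or $n\ge d^C4^{d/m}$. Only the last case uses a search over subsets; the other estimators run in polynomial time.*

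**Corollary 1 (Separation).** *Under Assumptions 1 and 2, fix $\varepsilon\in(0,1/4)$ and let $d$ be sufficiently large in terms of $\varepsilon$. The requirements for $R\le\varepsilon$ are as follows.*

| | $\mathcal M_T$ or $\mathcal M_Y$ | $\mathcal M_T\cup\mathcal M_Y$ |
|---|---|---|
| Smallest $m$, when $d^C\le n\le2^{\sqrt d}$ | $O(\varepsilon^{-2})$ | $\Theta(\sqrt d)$ |
| Smallest $n$, when $m=\lceil C\varepsilon^{-2}\rceil$ | at most $d^C$ | between $c\,4^{d/m}$ and $d^C4^{d/m}$ |

*Proof.* The upper bounds follow from Theorem 3 and the lower bounds from Theorem 2(a). For the first row, $m\le c\sqrt d$ and $c\le1$ imply $c\,4^{d/m}\ge c\,4^{\sqrt d/c}\ge2^{\sqrt d}$. ∎

## 5 Discussion and future work

Two assumptions can each permit estimation from polynomially many samples while their union, although identified, requires exponentially many. Hence no general finite-sample version of doubly robust identification can promise the accuracy of a singly robust method. In our model, knowing the invariant node reduces the number of environments from order $\sqrt d$ to a constant.

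The results have limitations. The upper bounds use the specified Gaussian law of the covariate shifts. The lower bounds use environments that differ only in location, and they do not cover models that guarantee variance shifts, which can be much more informative [16]. The exact rate for $n\gg4^{d/m}$ is proved only for informed estimators, and the estimator of Lemma 1 is not computationally efficient. We also leave open the constants in the two thresholds.

## References

[1] M. Arjovsky, L. Bottou, I. Gulrajani, D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.

[2] P. De Bartolomeis, J. Kostin, J. Abad, Y. Wang, F. Yang. Doubly robust identification of treatment effects from multiple environments. arXiv:2503.14459, 2025.

[3] L. Dicker. Variance estimation in high-dimensional linear models. *Biometrika*, 2014.

[4] D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.

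[5] J. Fan, C. Fang, Y. Gu, T. Zhang. Environment invariant linear least squares. *Annals of Statistics*, 2024.

[6] A. Goddard, Y. Xiang, I. Soloveychik. Lower bounds on the error probability for invariant causal prediction. arXiv:2206.14362, 2022.

[7] Y. Gu, C. Fang, Y. Xu, Z. Guo, J. Fan. Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354, 2025.

[8] Y. Ingster, A. Tsybakov, N. Verzelen. Detection boundary in sparse regression. *Electronic Journal of Statistics*, 2010.

[9] J. Kostin, K. Jalaldoust, E. Bareinboim, S. Kpotufe, F. Yang. How useful is causal invariance for domain adaptation in finite-sample settings? arXiv:2606.12680, 2026.

[10] F. Montagna, F. Locatello. Causal learning with the invariance principle. arXiv:2605.13589, 2026.

[11] I. Olkin, R. Tate. Multivariate correlation models with mixed discrete and continuous variables. *Annals of Mathematical Statistics*, 1961.

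[12] R. Patel. What environment invariance identifies: minimal invariant sets in reproducing kernel Hilbert spaces. arXiv:2611.30609, 2026.

[13] J. Peters, P. Bühlmann, N. Meinshausen. Causal inference by using invariant prediction: identification and confidence intervals. *JRSS B*, 2016.

[14] G. Reeves, J. Xu, I. Zadik. The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046, 2019.

[15] E. Rosenfeld, P. Ravikumar, A. Risteski. The risks of invariant risk minimization. *ICLR*, 2021.

[16] D. Rothenhäusler, P. Bühlmann, N. Meinshausen. Causal Dantzig: fast inference in linear structural equation models with hidden variables under additive interventions. *Annals of Statistics*, 2019.

[17] C. Shi, V. Veitch, D. Blei. Invariant representation learning for treatment effect estimation. *UAI*, 2021.

[18] Y. Zhou, B. Li, H.-M. Hu, H. Wang, X. Zhang, R. Zhang. Is spurious correlation removal always learnable? arXiv:2606.12930, 2026.

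# Appendices

## A Identification

### A.1 Proof of Proposition 1

**Structural equations.** Write $S=S^\star$ and generate the variables in the following order.

1. Set $U\leftarrow\mathbf 1\{\epsilon_U>0\}$, where $\epsilon_U$ is standard logistic with location $\ell^e$. This variable is unobserved.
2. Generate $X_S\mid U\sim\mathcal N(\mu_S^e+(U-\frac12)\delta_S,\Sigma_{SS})$ by successive linear regressions.
3. Set $T\leftarrow\mathbf 1\{\beta_S^\top X+\epsilon_T>0\}$, where $\epsilon_T$ is standard logistic with location $\ell^e-\beta_S^\top\mu^e$.
4. Set $Y\leftarrow\gamma_S^\top X+\theta_S(T-\frac12)+\epsilon_Y$, where $\epsilon_Y\sim\mathcal N(\nu^e-\gamma_S^\top\mu^e,\ \Sigma_{YY}-\Sigma_{YX}\gamma_S)$.
5. Generate the remaining covariates by successive linear regressions on all earlier observed variables.

By (1), $(X_S,T)$ and $(X_S,U)$ have the same law, so the observed law is $\mathbb P^e$. All slopes and noise scales depend only on $(\Sigma,\delta,S)$.

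There are no mediators, and the ATE is $\theta_S$. The invariant node has observed parents and a fixed noise law. Positivity holds for every subset by (1).

**Identification condition.** The condition of [2] asks that every invariant regression of $T$ or $Y$ agree with the regression on that node's parents.

By (1), a set $S'$ is invariant for $T$ only if $\ell^1-\beta_{S'}^\top\mu^1=0$. This variable is Gaussian, with positive variance unless $s_T=0$ and $\beta_{S'}=\beta_S$. Almost surely, therefore, every such set has $\beta_{S'}=\beta_S$ and gives the parent regression.

The same argument applied to (2) shows that every set invariant for $Y$ given $T$ has $\gamma_{S'}=\gamma_S$. In both cases $\theta_{S'}=\theta$.

It remains to consider regressions of $Y$ that omit $T$. These equal (2) with $T$ replaced by its propensity score. If $\theta_{S'}=0$, they have already been covered. Otherwise their value at $X=0$ in environment 1 is strictly monotone in the variable $\eta^1_V$ of the non-invariant node $V$. They are then almost surely not invariant. ∎

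## B Upper bounds

### B.1 Proof of Lemma 1

Assume $|v|=1$. After adding independent $\mathcal N(0,\tau^2)$ noise to the responses, we may assume $\tau\le\tau_k\le2\tau$. Write $y_i=\langle w_k,x_i\rangle+\tau_k\epsilon_i$, and put
$$\vartheta_k=\langle v,w_k\rangle,\qquad r=\tau N^{1/m}/\sqrt m.$$

**Step 1: a test.** Fix $t\in\mathbb R$ and $\Delta>0$. We construct a test for $\psi_k=\operatorname{sign}(\vartheta_k-t)$ whose error is at most $C(r/\Delta)^{1/3}$ whenever $|\vartheta_k-t|\ge\Delta$. The argument borrows from Knothe's transport proof of isoperimetry and from Bony's interaction functional in kinetic theory.

Draw $k$ from any prior $\Pi$ on these indices. Let $\mathcal F_i$ be generated by the first $i$ pairs, and let $\Pi_i$ be the corresponding posterior. Define
$$F_i(y)=\sum_l\Pi_{i-1}(l)\,\Phi\Big(\frac{y-\langle w_l,x_i\rangle}{\tau_l}\Big),\qquad p_i=F_i'(y_i),\qquad u_i=F_i(y_i)-\tfrac12,\qquad \alpha_i=\langle v,x_i\rangle,$$
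where $\Phi$ is the standard Gaussian distribution function. Given $\mathcal F_{i-1}$ and $x_i$, the variable $u_i$ is uniform on $(-\frac12,\frac12)$. The terms $\alpha_iu_i$ are therefore martingale differences, and
$$\mathbb E\Big(\sum_i\alpha_iu_i\Big)^2=m/12.\tag{5}$$

Now hold $k$, the first $i-1$ pairs, $\epsilon_i$ and $x_i-\alpha_iv$ fixed. Differentiation and Bayes' rule give
$$\frac{\partial u_i}{\partial\alpha_i}=p_i\big(\vartheta_k-\mathbb E[\vartheta\mid\mathcal F_i]\big).$$
This derivative is bounded, and $\alpha_i$ is a standard Gaussian independent of the variables held fixed. Gaussian integration by parts yields
$$\mathbb E[\psi\,\alpha_iu_i]=\mathbb E\big[p_i\operatorname{Cov}(\psi,\vartheta\mid\mathcal F_i)\big].\tag{6}$$

Let $W_i=\operatorname{Var}(\psi\mid\mathcal F_i)\le1$. Any two indices in the support of $\Pi$ satisfy
$$(\psi_k-\psi_l)(\vartheta_k-\vartheta_l)\ge\Delta(\psi_k-\psi_l)^2,$$
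so the covariance in (6) is at least $\Delta W_i$. Also $W_i\ge\mathbb E[W_m\mid\mathcal F_i]$, and $p_i$ is $\mathcal F_i$-measurable. Summing (6) and applying Cauchy–Schwarz with (5), we obtain
$$\Delta\,\mathbb E\Big[W_m\sum_ip_i\Big]\le\sqrt m.$$
The product $p=\prod_ip_i$ is the mixture density of all responses given the design. By the inequality of arithmetic and geometric means,
$$\mathbb E[W_m\,p^{1/m}]\le\frac1{\Delta\sqrt m}.\tag{7}$$

Put $a=1/(2m)$. Subadditivity of $x\mapsto x^{1-a}$, a Gaussian integral, and $\sum_k\Pi(k)^{1-a}\le N^a$ give
$$\mathbb E\,p^{-a}=\mathbb E\int p^{1-a}\,dy\le\sum_k\Pi(k)^{1-a}(2\pi\tau_k^2)^{ma/2}(1-a)^{-m/2}\le C(\tau N^{1/m})^{1/2}.\tag{8}$$
Since $W_m\le(W_mp^{1/m})^{1/3}(p^{-a})^{2/3}$, Hölder's inequality with (7) and (8) gives $\mathbb EW_m\le C(r/\Delta)^{1/3}$.

The Bayes error for $\psi$ is at most $\mathbb EW_m/2$, and this holds for every prior. The minimax theorem for a finite parameter set now supplies the required randomized test.

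**Step 2: from tests to an estimator.** We use a search in the style of Donoho and Liu [4]. Let $\Delta_j=(4/3)^jC_0r$. Choose $J$ with $\max_k|\vartheta_k|\le8\Delta_J$, and start from $t_J=0$.

For $j=J,\dots,1$, run the test with parameters $(t_j,\Delta_j)$. If its output is $\hat\psi$, let $t_{j-1}$ be a point of $\Delta_{j-1}\mathbb Z$ nearest to $t_j+3.5\hat\psi\Delta_j$.

Say that the test errs if $\hat\psi(\vartheta_k-t_j)\le-\Delta_j$. If it does not err and $|\vartheta_k-t_j|\le8\Delta_j$, then
$$|\vartheta_k-t_{j-1}|\le5\Delta_j\le8\Delta_{j-1}.$$
At most 17 points of $\Delta_j\mathbb Z$ lie within $8\Delta_j$ of $\vartheta_k$. A union bound over the tests at these fixed points gives
$$\mathbb P(|t_0-\vartheta_k|>8C_0r)\le17C\sum_{j\ge1}(r/\Delta_j)^{1/3}.$$
This is at most $0.05$ for a large absolute constant $C_0$. ∎

### B.2 Upper bound in Theorem 1

Put $\Gamma=\Sigma_{XX}^{1/2}$ and
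$$b=\Gamma^{-1}\delta_X,\qquad g=\Gamma^{-1}\Sigma_{XY},\qquad b^S=\Gamma\beta_S,\qquad g^S=\Gamma\gamma_S.$$
The vectors $b^S$ and $g^S$ are the orthogonal projections of $b$ and $g$ onto the span of the columns of $\Gamma$ indexed by $S$. All four vectors have norm at most 3, and
$$\theta_S=\delta_Y-\langle g,b^S\rangle=\delta_Y-\langle b,g^S\rangle.\tag{9}$$

Let $(\bar X^e,\bar Y^e)$ be the sample mean of $(X,Y)-(T-\frac12)\delta$ in environment $e$. Dropping the superscript,
$$\Gamma^{-1}\bar X=\Gamma^{-1}\mu+\zeta,\qquad \bar Y=\nu+\langle g,\zeta\rangle+\zeta'.$$
Here $\zeta\sim\mathcal N(0,I/n)$ and $\zeta'\sim\mathcal N(0,(\Sigma_{YY}-|g|^2)/n)$ are independent of each other and of the shifts.

With $\lambda=\sqrt{1+1/n}$, an informed estimator can compute
$$x=\Gamma^{-1}\bar X/\lambda,\qquad y_T=\lambda\ell,\qquad y_Y=\lambda\big(\bar Y-\langle g,\Gamma^{-1}\bar X\rangle\big)+\langle g,x\rangle.$$
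Then $x\sim\mathcal N(0,I)$, and $\xi=\lambda\Gamma^{-1}\mu-x\sim\mathcal N(0,I/n)$ is independent of $x$. Substitution gives
$$y_T=\langle\Gamma h_T,x\rangle+\langle\Gamma h_T,\xi\rangle+\lambda s_T\eta_T,\tag{10}$$
$$y_Y=\langle\Gamma h_Y,x\rangle+\langle\Gamma h_Y-g,\xi\rangle+\lambda(s_Y\eta_Y+\zeta').$$

For the invariant node, this is a Gaussian regression with coefficient $b^{S^\star}$ or $g^{S^\star}$. Its noise variance is a known function of $S^\star$ and is at most $18/n$.

Take $v=g$ if $V=T$, and $v=b$ if $V=Y$. By (9) and Lemma 1 with $N=2^d$, we can attain error $C2^{d/m}/\sqrt{nm}$. Alternatively, the estimator $\delta_Y-m^{-1}\sum_ey_V^e\langle v,x^e\rangle$ is unbiased with variance at most $C/m$. Whichever has the smaller bound attains error $C\rho$ with probability at least $0.95$. ∎

### B.3 Proof of Theorem 2(b)

The lower bound follows from Theorem 1. For the upper bound, it suffices to determine $s_T\in\{0,1\}$ with probability $0.95$ and then apply Appendix B.2. Write $y=y_T$ and $w=\Gamma h_T$.

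**Case 1: $m\ge C\sqrt d$.** Consider
$$D_n=\frac1m\sum_e(\ell^e)^2-\frac1{m(m-1)}\sum_{e\ne e'}y^ey^{e'}\langle x^e,x^{e'}\rangle.$$
Since $\mathbb E\ell^2=|w|^2+s_T^2$ and $\mathbb E[yx]=w$, we have $\mathbb ED_n=s_T^2$. The first average has variance at most $C/m$. The second is a U-statistic, with variance at most
$$\frac4m\operatorname{Var}(y\langle w,x\rangle)+\frac2{m(m-1)}\mathbb E[y^2y'^2\langle x,x'\rangle^2]\le\frac Cm+\frac{Cd}{m^2}.$$
Primes denote an independent copy, and we used Cauchy–Schwarz with $\mathbb E\langle x,x'\rangle^4=3d(d+2)$. By Chebyshev's inequality, $|D_n-s_T^2|<1/4$ with probability at least $0.97$.

**Case 2: $n\ge C4^{d/m}$.** Let
$$G_n^2=\min_S\frac1m\sum_e(y^e-\langle b^S,x^e\rangle)^2.$$
If $s_T=0$, then $\mathbb EG_n^2\le9/n$ by (10). Hence $G_n^2\le180/n$ with probability at least $0.95$.

If $s_T=1$, the vector $(y^e)_e$ has density at most $(2\pi)^{-m/2}$ given the design. A ball of radius $t\sqrt m$ in $\mathbb R^m$ has volume at most $(2\pi\mathrm e\,t^2)^{m/2}$. Therefore
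$$\mathbb P(G_n\le t)\le2^d(\sqrt{\mathrm e}\,t)^m.\tag{11}$$
At $t^2=180/n$, this is at most $0.05$. ∎

### B.4 Proof of Theorem 3

The statistics (3) and (4) are those of Appendices B.2 and B.3 with $1/n=0$. The same calculations show that each of the following holds with probability at least $0.97$:

- $|\hat\theta_V-\theta|\le C/\sqrt m$ for the invariant node $V$;
- $|D-s_T^2|<1/4$, if $m\ge C\sqrt d$;
- $G\ge c\,2^{-d/m}$ if $s_T=1$, by (11).

If $s_T=0$, then $G=0$.

Estimate $(\Sigma,\delta)$ by within-arm sample moments in environment 0. Estimate $\ell^e$ by the empirical log-odds, and $(\mu^e,\nu^e)$ by the sample mean of $(X,Y)-(T-\frac12)\hat\delta$.

Since $m\le d$, Markov's inequality shows that $|\Gamma^{-1}\mu^e|$, $|\nu^e|$ and $\exp|\ell^e|$ are at most $Cd$ for all $e$, with probability at least $0.99$. On this event, every treatment prevalence is at distance at least $c/d$ from 0 and 1.

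Apply Chebyshev's inequality to each of the polynomially many whitened sample moments. Outside a further event of probability $0.01$, the norms of
$$\Gamma^{-1}\hat\Sigma_{XX}\Gamma^{-1}-I,\quad \Gamma^{-1}(\hat\Sigma_{XY}-\Sigma_{XY}),\quad \Gamma^{-1}(\hat\delta_X-\delta_X),\quad \Gamma^{-1}(\hat\mu^e-\mu^e)$$
and the errors in $\delta_Y,\nu^e,\ell^e$ are all at most $\epsilon_n=d^{C_1}/\sqrt n$. Here $C_1$ is absolute, and $d\ge2$ lets us absorb constant factors. For $n\ge d^C$ we have $\epsilon_n\le1/2$.

The vector $\Gamma\hat\beta_S$ minimizes
$$u\mapsto\tfrac12u^\top\Gamma^{-1}\hat\Sigma_{XX}\Gamma^{-1}u-\langle\Gamma^{-1}\hat\delta_X,u\rangle$$
over the subspace that defines $b^S$. Thus $|\Gamma(\hat\beta_S-\beta_S)|\le C\epsilon_n$ for all $S$ simultaneously.

Consequently, each statistic in (3) and (4) changes by at most $d^{C_2}/\sqrt n$, for an absolute $C_2$. This is at most $1/(4\sqrt m)$ when $n\ge d^C$, and less than $c\,2^{-d/m}/2$ when $n\ge d^C4^{d/m}$.

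We can therefore select the node by comparing the estimated $D$ with $1/2$, or the estimated $G$ with $c\,2^{-d/m}/2$. The total failure probability is at most $0.08$. ∎

## C Lower bounds

### C.1 A family of hard instances

Fix $b,g\in\mathbb R^d$ with $b_1=1$ and $g_1=0$, and set
$$\Sigma_{XX}=I,\qquad \Sigma_{XY}=g,\qquad \Sigma_{YY}=1+|g|^2,\qquad \delta=(b,0).$$
Then $\beta_S$ and $\gamma_S$ are the restrictions of $b$ and $g$ to $S$, and $\theta_S=-\sum_{j\in S}b_jg_j$.

We always take $1\in S^\star$, $h_{T,1}=1$ and $h_{Y,1}=0$. For $j\ge2$, write $z_j=1$ if $j\in S^\star$ and $z_j=-1$ otherwise.

We additionally reveal the matrix $A=(\mu_j^e)_{e\ge1,j\ge2}$. With $(\bar X^e,\bar Y^e)$ as in Appendix B.2, the estimator can compute
$$L^e=\ell^e-\tfrac n{n+1}\bar X_1^e=\sum_{j\ge2}h_{T,j}\mu_j^e+s_T\eta_T^e+\mathcal N\big(0,\tfrac1{n+1}\big),\tag{12}$$
$$M^e=\bar Y^e-\sum_{j\ge2}g_j(\bar X_j^e-\mu_j^e)=\sum_{j\ge2}h_{Y,j}\mu_j^e+s_Y\eta_Y^e+\mathcal N\big(0,\tfrac1n\big).\tag{13}$$
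The Gaussian errors are independent of each other, of $A$ and of the $\eta$ variables. The error in (12) is $\mu_1^e-\frac n{n+1}\bar X_1^e$, which is also independent of $\bar X_1^e$.

The triple $(A,L,M)$ is sufficient. Indeed, $\bar X_1^e$, the differences $\bar X_j^e-\mu_j^e$ for $j\ge2$, and the deviations of the vectors $(X,Y)-(T-\frac12)\delta$ from their sample mean are jointly independent of it and have a known law. Drawing them recovers $\ell^e$ and all these vectors. The treatments and the reference sample can then be simulated. It therefore suffices to consider estimators based on $(A,L,M)$.

### C.2 Proof of Lemma 2

Divide $y$ by $\sqrt{1+\tau^2}$, so that its marginal law is standard Gaussian under both $P$ and $Q$. Let $\Lambda=dP/dQ$, $B=300$ and $E=\{|y|^2\le Bm\}$. By Markov's inequality,
$$\mathbb E_Q[\Lambda\mathbf 1_E]=P(E)\ge1-1/B.$$

Let $f_z(y\mid A)$ be the conditional density under $P$. For an independent copy $z'$ of $z$, put $w=\langle z,z'\rangle/k$ and $q=w/(1+\tau^2)$. The average of $f_zf_{z'}$ over $A$ is a product of standard bivariate Gaussian densities with correlation $q$, evaluated at the points $(y_i,y_i)$. Hence
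$$\mathbb E_Q[\Lambda^2\mathbf 1_E]=\mathbb E_{z,z'}\mathbb E_Q\Big[(1-q^2)^{-m/2}\exp\Big(\frac{q|y|^2}{1+q}\Big)\mathbf 1_E\Big]\le\mathbb E\big[(1-q^2)^{-m/2}\mathrm e^{Bm|w|}\big].$$
We split the last expectation into three parts.

- **$|w|\le1/2$.** The integrand is at most $\mathrm e^{(B+1)m|w|}$. Put $u=(B+1)m/\sqrt k\le(B+1)c$. Use $\mathrm e^{|x|}\le1+|x|\mathrm e^{|x|}$, Cauchy–Schwarz and $\mathbb E\,\mathrm e^{tw}\le\mathrm e^{t^2/(2k)}$. The contribution is at most $1+\sqrt2\,u\,\mathrm e^{u^2}$.

- **$1/2<|w|<1$.** Here $1-q^2\ge2/k$. By Hoeffding's inequality, the contribution is at most $2\mathrm e^{-k/8}(k\mathrm e^{2B})^{m/2}$. This tends to zero uniformly as $c\to0$, because $1\le m\le c\sqrt k$.

- **$|w|=1$.** Here $1-q^2\ge\tau^2/2$. The contribution is at most $2^{1-k}(2\tau^{-2}\mathrm e^{2B})^{m/2}\le2(2c\,\mathrm e^{2B})^{m/2}$.

For a sufficiently small $c$, the total is at most $1+1/B$. Thus $\mathbb E_Q(\Lambda\mathbf 1_E-1)^2\le3/B$, and
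$$\mathrm{TV}(P,Q)=\mathbb E_Q(1-\Lambda)_+\le\mathbb E_Q|1-\Lambda\mathbf 1_E|\le\sqrt{3/B}=0.1.\qquad∎$$

### C.3 Proof of Theorem 2(a)

Let $k=d-2$. Since $1\le m\le c\sqrt d$, we may assume $k\ge1280$. In Appendix C.1, take
$$b_2=g_2=1,\qquad b_j=g_j=2/\sqrt k\quad(j\ge3).$$
Then $|b|^2=\Sigma_{YY}=6$. Draw $z_3,\dots,z_d$ as independent uniform signs, and consider two priors.

- Under $\Pi_T$, the treatment is invariant, $2\in S^\star$, and $h_Y=(0,0,k^{-1/2},\dots,k^{-1/2})$.
- Under $\Pi_Y$, the outcome is invariant, $2\notin S^\star$, and $h_T=(1,1,k^{-1/2},\dots,k^{-1/2})$.

Thus $X_2$ is a confounder under $\Pi_T$ and a bad control under $\Pi_Y$.

Subtract $\mu_2^e+k^{-1/2}\sum_{j\ge3}\mu_j^e$ from $L^e$, and subtract $k^{-1/2}\sum_{j\ge3}\mu_j^e$ from $M^e$. Apart from the Gaussian errors in (12) and (13), the resulting pair is
$$\Big(k^{-1/2}\sum_{j\ge3}z_j\mu_j^e,\ \eta_Y^e\Big)\ \text{ under }\Pi_T,\qquad \Big(\eta_T^e,\ k^{-1/2}\sum_{j\ge3}z_j\mu_j^e\Big)\ \text{ under }\Pi_Y.$$

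Compare each law with the one in which the pair is $(\eta_T^e,\eta_Y^e)$. Lemma 2 applies to both comparisons, because $\tau^{-2}\le n+1\le32c\,4^{k/m}$. The laws of the data under $\Pi_T$ and $\Pi_Y$ are therefore within total variation distance $0.2$.

On the other hand,
$$\theta=-\mathbf 1\{2\in S^\star\}-2-\frac2k\sum_{j\ge3}z_j.$$
The last term has absolute value below $1/4$ with probability at least $1-64/k\ge0.95$.

Suppose an estimator had error at most $1/4$ with probability $0.9$ throughout $\mathcal M_T\cup\mathcal M_Y$. Comparing it with $-5/2$ would distinguish the priors, with error probabilities summing to at most $0.3$. The total variation bound forces that sum to be at least $0.8$, a contradiction. ∎

### C.4 Lower bound in Theorem 1

Put $k=d-1$, and choose $r,v\in\mathbb R^k$ with $|r|^2\le2$ and $|v|\le1$. In Appendix C.1, take

- $b=(1,2r)$, $g=(0,v)$ and $h_Y=0$, if $V=T$;
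- $b=(1,v)$, $g=(0,2r)$ and $h_T=(1,0,\dots,0)$, if $V=Y$.

The bounds in Assumptions 1 and 2 hold, and one of $L,M$ is pure noise. Relabel the signs as $z\in\{\pm1\}^k$. After subtracting the known vector $Ar$, the problem becomes
$$y=A(r\odot z)+\tau\epsilon,\qquad \theta=-\sum_jr_jv_j(1+z_j),$$
where $\odot$ is the entrywise product, $\epsilon\sim\mathcal N(0,I_m)$ and $\tau^{-2}\in\{n,n+1\}$. Let $K=560m$.

**Case 1: $k<2K$.** Here $2^{d/m}\le C$, so $\rho\le C\tau/\sqrt m$. Set $r_1=\tau/(2\sqrt m)$ and $v_1=1$, with all other entries zero.

The two values of $z_1$ give laws with Kullback–Leibler divergence $1/2$, and hence total variation distance at most $1/2$. Their ATEs differ by $\tau/\sqrt m$. Therefore $R^\circ\ge\tau/(2\sqrt m)\ge c\rho$.

**Case 2: $k\ge2K$.** We let $K$ signs determine the ATE and use the others to hide them. Put
$$k'=k-K,\qquad t=k'/m,\qquad \kappa=\min\{1,\tau2^t\}.$$
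Then $\kappa\ge\tau$ and $\kappa/\sqrt m\ge c\rho$.

On the first $K$ coordinates, set $r_j=\kappa/\sqrt K$ and $v_j=1/\sqrt K$. On the others, set $r_j=\kappa/\sqrt{k'}$ and $v_j=0$. Let $z=(z^{(1)},z^{(2)})$ be uniform, split into these two blocks.

*Step 1: the data carry $O(m)$ information about $z^{(1)}$.* Write $\mathsf h$ for differential entropy in nats. Each coordinate of $y$ has variance at most $3\kappa^2$, so
$$\mathsf h(y\mid A)\le\tfrac m2\log(6\pi\mathrm e\,\kappa^2).\tag{14}$$

Let $q_A$ be the density, given $A$, of the second block's contribution to $y$ plus the noise. Let $Z$ be the fraction of coordinates on which two independent copies of $z^{(2)}$ disagree. Jensen's inequality gives $\mathsf h(y\mid A,z^{(1)})\ge-\log\mathbb E\int q_A^2$. Gaussian convolution and $\tau^2/\kappa^2\ge4^{-t}$ give
$$\mathbb E\int q_A^2=\mathbb E\big[2\pi(2\tau^2+4\kappa^2Z)\big]^{-m/2}\le\kappa^{-m}\,\mathbb E(4^{-t}+Z)^{-m/2}.\tag{15}$$

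Let $H$ be the binary entropy in bits. For integers $i\ge1$, we have $1-H(4^{-i})\ge1/6$ and $iH(4^{-i})\le1$. For $1\le i\le t$, the binomial Chernoff bound therefore gives
$$2^{mi}\,\mathbb P(Z\le4^{-i})\le2^{mi-mt(1-H(4^{-i}))}\le2^m2^{-(t-i)/6}.$$
If $i$ is the largest integer in $[0,t]$ with $Z\le4^{-i}$, then $4^{-t}+Z\ge4^{-(i+1)}$. Hence
$$\mathbb E(4^{-t}+Z)^{-m/2}\le2^m\sum_{i=0}^{\lfloor t\rfloor}2^{mi}\,\mathbb P(Z\le4^{-i})\le11\cdot4^m.$$
Combining this with (14) and (15), we obtain
$$I(z^{(1)};A,y)\le\tfrac m2\log(6\pi\mathrm e)+m\log44\le6m.$$

*Step 2: two posterior draws have different ATEs.* Let $\tilde z$ be a fresh draw from the posterior given $(A,y)$, and let $\tilde\theta$ be its ATE. Put $\mathcal D=\{j\le K:z_j\ne\tilde z_j\}$.

If $z$ and $\tilde z$ were independent, the event $|\mathcal D|<K/4$ would have probability at most $\mathrm e^{-K/8}$. Data processing and Fano's inequality thus give
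$$\mathbb P(|\mathcal D|<K/4)\le\frac{6m+\log2}{K/8}\le0.1.$$

Changing the signs of $z_j$, $\tilde z_j$ and column $j$ of $A$ together preserves the joint law of $(A,y,z,\tilde z)$. Consequently, $z$ is still uniform given $\mathcal D$. By the Paley–Zygmund inequality,
$$\mathbb P\Big(\Big|\sum_{j\in\mathcal D}z_j\Big|\ge\tfrac14\sqrt{|\mathcal D|}\ \Big|\ \mathcal D\Big)\ge\tfrac13\big(\tfrac{15}{16}\big)^2>0.29.$$
Since $\theta-\tilde\theta=-(2\kappa/K)\sum_{j\in\mathcal D}z_j$, it follows that
$$\mathbb P\Big(|\theta-\tilde\theta|\ge\frac{\kappa}{4\sqrt K}\Big)>0.25.\tag{16}$$

For any estimator, $(\hat\theta,\theta)$ and $(\hat\theta,\tilde\theta)$ have the same law. If its error were below $\kappa/(8\sqrt K)$ with probability $0.9$, the probability in (16) would be at most $0.2$. Therefore $R^\circ(\mathcal M_V)\ge\kappa/(8\sqrt K)\ge c\rho$. ∎
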